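# Feasible adaptive refinement against the best subdivision in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible refinement methods for linear semi-infinite programming bound the coefficient functions from below on the boxes of a subdivision and solve the resulting linear program. We study how many boxes must be bounded in order to do as well as the best subdivision with $N$ boxes. The index set is $[0,1]^m$, the $n$ nonnegative variables range over a polytope, the bounds are inclusion isotone, and a strictly feasible start is available.

If the splitting pattern is prescribed, refining a basis of active boxes loses at most a factor $n$, and no deterministic method does better. If the boxes may be chosen freely on a grid of mesh $2^{-K}$, then for fixed $m\ge2$ every method that proves feasibility box by box needs $\Omega((N/\log N)^m)$ bounds in the worst case, even for $n,K=O(\log N)$. We avoid this barrier by superposing restrictions from overlapping boxes. The resulting randomized feasible method comes within any tolerance of a given target value attained by an $N$-box subdivision. It uses $O(n^2(12K^3)^mN)$ bounds in expectation, and its linear programs have $O(n)$ variables per bound. Finally, when $n,N,K$ are polynomial in $m$, the worst-case number of bounds lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt m\log m)}$.

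## 1. Introduction

We consider the linear semi-infinite program

$$
\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad a(y)^\top x+a_0(y)\ge0\quad\forall y\in Y, \tag{LSIP}
$$

where $X\subseteq\mathbb R^n_+$ is a polytope, $Y=[0,1]^m$, and $a=(a_1,\dots,a_n)^\top$. Theory and applications are described in [2].

Several methods keep their iterates feasible by subdividing $Y$ and imposing a safe constraint on each piece. The safe constraints come from interval arithmetic [3], convexification [4,5] or concavification [6]. For the linear problem on an interval, Wang [1] observed that, because $x\ge0$, each coefficient function can be bounded separately. His algorithm solves the resulting linear program and trisects the active subintervals. He gives convergence results, but no bound on the number of subintervals.

Convergence rates under regularity assumptions are known for discretization methods [7,8] and for a dyadic refinement method [9]. Bounds that are optimal instance by instance are known for certified optimization of a single Lipschitz function from point values [10,11]. Rules for choosing the splitting direction in interval methods are compared in [12]. To our knowledge, none of this work answers the following question.

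*Suppose that some subdivision with $N$ boxes gives a good feasible point. Can a method that knows neither the subdivision nor the point do equally well after bounding about $N$ boxes?*

In this paper we answer the question for an arbitrary inclusion isotone bounding procedure, given a strictly feasible start. No smoothness or nondegeneracy is assumed. The cost of a method is its number of calls to the bounding procedure.

1. When the splitting pattern is prescribed, the $k$th iterate of Wang's algorithm is at least as good as the best subdivision with $k$ splits. It suffices to split $n$ boxes per iteration, and the factor $n$ is optimal for deterministic methods (Theorems 3.1 and 4.1).

2. When the boxes are free and $m\ge2$ is fixed, the answer is negative for every method whose proof of feasibility is a subdivision. Whatever its branching rule, such a method needs $\Omega((N/\log N)^m)$ calls in the worst case. This holds even when the bounds are the exact minima of smooth coefficient functions (Theorem 4.2).

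3. The answer becomes positive if restrictions from overlapping boxes are superposed. On a grid of mesh $2^{-K}$, our main algorithm reaches, up to any tolerance, any given target value that an $N$-box subdivision attains. It makes $O(n^2(12K^3)^mN)$ calls in expectation. The expected number and size of its linear programs are also linear in $N$ (Theorem 3.3). On the problems of item 2 it makes $N(\log N)^{O(m)}$ calls.

4. No method has cost polynomial in all of $m,n,N,K$. If $n,N,K$ are polynomial in $m$, then $2^{\Omega(\sqrt m)}$ calls can be necessary and $2^{O(\sqrt m\log m)}$ calls suffice (Theorems 3.5 and 4.3). This upper bound counts calls only.

Several ingredients come from other settings. Theorem 3.1 combines the witness-set argument [13] with the basis property used by Clarkson [14]. Examining all dyadic boxes through a point appears in certificate-based join algorithms [15]. Splitting a decision vector among alternatives is Balas's device [16]. Our families of boxes are adaptive sparse grids [17], and our exchange step is the barycentric spanner iteration [18]. Theorem 3.5 uses sample compression [19].

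Section 2 constructs the restrictions. Section 3 presents the algorithms and their complexity. Section 4 gives the worst-case problems, and Section 5 concludes. Three proofs are placed in the appendices.

## 2. Restrictions of the semi-infinite constraint

### 2.1. Construction from a subdivision

A *call* on a box $Q\subseteq Y$ returns numbers $A_i(Q)\le\inf_{y\in Q}a_i(y)$ for $i=0,\dots,n$. We assume that they are *isotone*:

$$
Q'\subseteq Q\quad\Longrightarrow\quad A_i(Q')\ge A_i(Q).
$$

Exact minima and natural interval extensions have this property. As in [1], the inequality

$$
A_0(Q)+\sum_{i=1}^nA_i(Q)x_i\ge0 \tag{1}
$$

implies the constraints of LSIP for all $y\in Q$. We call it the *restriction on $Q$*. Throughout, we assume that the restriction on $Y$ holds strictly at some point of $X$. Section 3.4 explains how to start otherwise.

A *subdivision* $T$ is a finite set of boxes with disjoint interiors and union $Y$. Let $v(T)$ be the minimum of $c^\top x$ over all $x\in X$ that satisfy (1) for every $Q\in T$.

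Fix an integer $K\ge1$. Except in Section 3.1 and Problem 1, all boxes have nonempty interior and vertices in $2^{-K}\mathbb Z^m$. A *cell* is a box whose sides all have length $2^{-K}$. Our benchmark is

$$
v_N=\min\{v(T):\ T\text{ is a subdivision with at most }N\text{ boxes}\}.
$$

These subdivisions need not arise from successive cuts.

Suppose that calls have been made on a family $\mathcal D$ containing $Y$. The best lower bound known for $a_i$ in the interior of a cell $u$ is

$$
\hat A_i(u)=\max\{A_i(Q):\ u\subseteq Q\in\mathcal D\}.
$$

We say that $x\in X$ is *certified* by $\mathcal D$ if

$$
\hat A_0(u)+\sum_{i=1}^n\hat A_i(u)x_i\ge0\quad\text{for every cell }u. \tag{2}
$$

Certified points are feasible for LSIP. Any other point of $X$ is infeasible for some coefficient functions that obey all the bounds received.

A *method* makes calls adaptively, possibly at random, and returns a certified point. It is a *subdivision method* if the returned point satisfies (1) on a family of called boxes that covers $Y$. No condition is placed on how this family is found.

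The following standard fact is proved in the appendix.

**Lemma 2.1.** *Let $\hat x$ minimize $c^\top x$ over $X$ subject to finitely many linear inequalities. Then at most $n$ of these inequalities, all active at $\hat x$, give the same minimum over $X$.*

Such a set of inequalities is called a *basis*.

### 2.2. Construction from overlapping boxes

System (2) can have on the order of $|\mathcal D|^m$ different rows. We now construct a restriction of size linear in $|\mathcal D|$ that still dominates every subdivision contained in $\mathcal D$.

Write $\xi=(x_0,x)\in\mathbb R^{n+1}$, and define the polyhedral cones

$$
C=\{t(1,x):t\ge0,\ x\in X\},\qquad
H(Q)=\Big\{\xi\in\mathbb R^{n+1}_+:\sum_{i=0}^nA_i(Q)x_i\ge0\Big\}.
$$

Let $p_1,\dots,p_r$ be positive multiples of vectors $(1,x^1),\dots,(1,x^r)$, where the $x^i$ are certified. Let $S(\mathcal D,p)$ be the cone of all $\xi\in C$ for which there are vectors

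$$
\xi_Q\in H(Q)+\operatorname{cone}(p_1,\dots,p_r),\qquad Q\in\mathcal D,
$$

such that

$$
\sum_{Q\in\mathcal D,\ Q\supseteq u}\xi_Q=\xi\quad\text{for every cell }u. \tag{3}
$$

Thus different boxes may account for different parts of the decision vector.

**Lemma 2.2.** *If $(1,x)\in S(\mathcal D,p)$, then $x$ is certified. If $x\in X$ satisfies (1) on a subdivision $T\subseteq\mathcal D$, then $(1,x)\in S(\mathcal D,p)$.*

*Proof.* The form $\sum_{i=0}^n\hat A_i(u)x_i$ is nonnegative at each $p_j$, and it is nonnegative on $H(Q)$ whenever $u\subseteq Q\in\mathcal D$. Applying it to (3) gives (2). For the second claim, take $\xi_Q=(1,x)$ for $Q\in T$ and $\xi_Q=0$ otherwise. ∎

Next we choose $\mathcal D$. A box is *dyadic* if each side has the form $[j2^{-k},(j+1)2^{-k}]$ with $0\le k\le K$. Its *shape* is its vector of side lengths, so there are $(K+1)^m$ shapes.

For a dyadic box $Q$, let $Q^+$ be obtained by replacing every side other than $[0,1]$ with its dyadic parent. For a nonempty set $R$ of cells, put

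$$
\mathcal D(R)=\{Q\text{ dyadic}:\ Q^+\text{ contains a cell of }R\}.
$$

This family includes every dyadic box that contains a cell of $R$, and

$$
|\mathcal D(R)|\le(2K+1)^m|R|.
$$

The Haar function $h_Q$ is a product of one factor for each side $J$ of $Q$. If $J=[0,1]$, the factor is $1$. Otherwise it is $+1$ on the left half of the parent of $J$, $-1$ on the right half, and $0$ elsewhere. The distinct Haar functions form an orthogonal basis for functions on cells. The boxes that share the Haar function $h_Q$ have the same $Q^+$ and tile it. We write $|U|$ for the volume of a set $U\subseteq Y$.

**Lemma 2.3.** *Let $\mathcal D=\mathcal D(R)$ and $V=\operatorname{span}\{h_Q:Q\in\mathcal D\}$.*

*(a) $\mathbf 1_Q\in V$ for every $Q\in\mathcal D$.*

*(b) If $U$ is a union of cells and $\mathbf 1_U\in V$, then*

$$
\mathbf 1_U=\sum_{Q\in\mathcal D}\beta_Q\mathbf 1_Q\quad\text{with}\quad|\beta_Q|\le\frac{|U\cap Q^+|}{|Q^+|}.
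$$

*(c) The members of $\mathcal D$ of any one shape belong to a common subdivision contained in $\mathcal D$.*

The proof is in the appendix. By (a), condition (3) need only be tested against the functions $h_Q$ with $Q\in\mathcal D$. Hence $S(\mathcal D,p)$ is described by $O(n|\mathcal D|)$ variables and constraints, together with one copy of the description of $X$.

## 3. Numerical method

### 3.1. Refinement along a prescribed hierarchy

Suppose that each box has a prescribed splitting into children, for example trisection. Here isotonicity is needed only between a box and its children. The proof of [1, Lemma 3.6] shows that the concavification bounds of that paper have this property.

---

**Algorithm 1** (active refinement, after [1])

- **S1.** Take a subdivision $T_0$ with $v(T_0)<\infty$, and set $k=0$.
- **S2.** Solve the linear program defining $v(T_k)$.
- **S3.** Obtain $T_{k+1}$ by splitting a set of boxes that includes a basis. Boxes without children are left unchanged. Increase $k$ and return to S2.

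---

Wang's algorithm splits all active boxes, so it is of this form.

**Theorem 3.1.** *If $P$ is obtained from $T_0$ by at most $k$ splits, then $v(T_k)\le v(P)$. If only a basis is split in S3, then $T_k$ is obtained by at most $nk$ splits.*

*Proof.* By isotonicity, $v(T_j)$ is nonincreasing in $j$. Let $x^*$ attain $v(P)$, and suppose that $v(T_j)>v(P)$. Then $x^*$ violates the restriction on some box $Q$ of the basis used in iteration $j$.

By isotonicity, $Q$ is neither a box of $P$ nor a descendant of one. It is therefore one of the boxes that were split to form $P$. The algorithm splits it in iteration $j$. Different iterations yield different boxes, so $v(T_j)>v(P)$ holds for at most $k$ values of $j$. The second claim follows from Lemma 2.1. ∎

### 3.2. Refinement based on multipliers

When boxes can be split in several ways, an active box need not be an ancestor of any box of the best subdivision. The next lemma replaces that property. It shows that the multipliers of (3) locate the part of an unknown subdivision that has not yet been examined.

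Let $\mathcal D=\mathcal D(R)$, and let $p_1,\dots,p_r$ be a linear basis of $\operatorname{span}C$. Write $\lambda_i(\xi)$ for the coordinates of $\xi$ in this basis.

Suppose that a linear form $\psi$ is nonnegative on $S(\mathcal D,p)$. By linear programming duality, equations (3) have multipliers $w(u)\in\mathbb R^{n+1}$ such that the additive set function $\nu(U)=\sum_{u\subseteq U}w(u)$ satisfies

$$
\begin{aligned}
\nu(Y)^\top\xi&\le\psi(\xi)&&\text{for }\xi\in C,\\
\nu(Q)^\top\xi&\ge0&&\text{for }\xi\in H(Q)+\operatorname{cone}(p_1,\dots,p_r),\ Q\in\mathcal D.
\end{aligned}\tag{4}
$$

The vectors $\nu(Q)$ can be computed from the multipliers of the Haar form of (3). Define the weights

$$
\mu_\psi(Q)=\nu(Q)^\top(p_1+\dots+p_r)\ge0,\qquad Q\in\mathcal D.
$$

**Lemma 3.2.** *The weights satisfy*

$$
\sum_{Q\in\mathcal D}\mu_\psi(Q)\le(K+1)^m\sum_{i=1}^r\psi(p_i). \tag{5}
$$

*Let $x^*\in X$ satisfy (1) on a subdivision $P$ into dyadic boxes. Put $\xi^*=(1,x^*)$ and $\Lambda=\max_i|\lambda_i(\xi^*)|$. Let $U$ be the union of the boxes of $P$ that contain no cell of $R$. Then*

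$$
-\psi(\xi^*)\le\Lambda\sum_{Q\in\mathcal D}\mu_\psi(Q)\frac{|U\cap Q^+|}{|Q^+|}. \tag{6}
$$

*Proof.* The weights are additive and nonnegative on $\mathcal D$. By Lemma 2.3(c), the boxes of one shape have total weight at most $\mu_\psi(Y)$. By (4), $\mu_\psi(Y)\le\sum_i\psi(p_i)$. Summing over shapes proves (5).

Let $P_1$ consist of the boxes of $P$ that contain a cell of $R$. Every $L\in P_1$ belongs to $\mathcal D$, and $\xi^*\in H(L)$. Hence (4) gives

$$
\psi(\xi^*)\ge\nu(Y)^\top\xi^*=\nu(U)^\top\xi^*+\sum_{L\in P_1}\nu(L)^\top\xi^*\ge\nu(U)^\top\xi^*.
$$

By Lemma 2.3(a), the function $\mathbf 1_U=\mathbf 1_Y-\sum_{L\in P_1}\mathbf 1_L$ lies in $V$. Therefore $\nu(U)=\sum_Q\beta_Q\nu(Q)$, with $\beta_Q$ as in Lemma 2.3(b). Finally, $\nu(Q)^\top p_i\ge0$ for every $i$, so

$$
|\nu(Q)^\top\xi^*|\le\sum_i|\lambda_i(\xi^*)|\,\nu(Q)^\top p_i\le\Lambda\mu_\psi(Q).
$$

Combining these facts proves (6). ∎

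### 3.3. Adaptive refinement with overlapping boxes

To use (6), we need a form $\psi$ for which $-\psi(\xi^*)$ is comparable with $\Lambda$ and $\sum_i\psi(p_i)$ is small. The algorithm obtains one by maintaining a large simplex of feasible points.

Put $r=\dim X+1$ and $\Delta=\max_Xc^\top x-\min_Xc^\top x$. The input is a target $v\ge\min_Xc^\top x$ and a tolerance $0<\epsilon\le\Delta$. Define

$$
f(\xi)=c^\top x-vx_0.
$$

---

**Algorithm 2** (refinement with superposed restrictions)

- **S1.** Choose affinely independent points $x^1,\dots,x^r\in X$ that satisfy the restriction on $Y$. If one has value at most $v+\epsilon$, return it. Otherwise put $p_i=(1,x^i)/f(1,x^i)$, and let $R$ consist of one arbitrary cell.
- **S2.** Make calls on the new boxes of $\mathcal D=\mathcal D(R)$. For each of the $2r$ forms $\psi=2f\pm\lambda_i$, minimize $\psi$ over $\{\xi\in S(\mathcal D,p):x_0=1\}$.
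- **S3.** If one minimum is negative, take its index $i$ and a minimizer $\xi=(1,x)$. If $c^\top x\le v+\epsilon$, return $x$. Otherwise replace $p_i$ with $\xi/f(\xi)$ and go to S2.
- **S4.** If no minimum is negative, let $\mu$ be the sum of the $2r$ weight functions $\mu_\psi$. Draw $Q\in\mathcal D$ with probability proportional to $\mu(Q)$, taking $Q=Y$ if $\mu=0$. Add a uniformly random cell of $Q^+$ to $R$, and go to S2.

---

The starting points exist by our strict feasibility assumption. Let $\rho$ be the volume of their simplex divided by the volume of $X$, both measured in the affine hull of $X$. The programs in S2 are feasible because each $p_i$ lies in $S(\mathcal D,p)$. They are bounded because $X$ is bounded.

**Theorem 3.3.** *Every point produced by Algorithm 2 is certified, and hence feasible for LSIP. Step S3 makes at most*

$$
W=\log_2(1/\rho)+(n+1)\log_2(\Delta/\epsilon)
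$$

*replacements. If $v\ge v_N$, the algorithm stops almost surely at a point of value at most $v+\epsilon$. In that case the expected number of executions of S4 is at most*

$$
M=4(n+1)^2(4K^2)^mN,
$$

*and the expected number of calls is at most $5(n+1)^2(12K^3)^mN$.*

The algorithm does not need to know $N$. If $v\ge v_N$, it solves at most $2(n+1)(M+W+1)$ linear programs in expectation. Apart from the description of $X$, each has $O(n)$ variables and constraints per call made so far.

*Proof.* The first claim follows from Lemma 2.2 by induction.

*Replacements.* At all times $p_i=(1,x^i)/f(1,x^i)$, where $x^i\in X$ and $\epsilon<f(1,x^i)\le\Delta$. Up to a fixed normalization of the determinant on $\operatorname{span}C$,

$$
|\det(p_1,\dots,p_r)|=\frac{\operatorname{vol}\operatorname{conv}(x^1,\dots,x^r)}{\operatorname{vol}X\ \prod_i f(1,x^i)}.
$$

This quantity is initially at least $\rho\Delta^{-r}$, and it never exceeds $\epsilon^{-r}$. At a replacement, $|\lambda_i(\xi)|>2f(\xi)>0$. Thus the new vectors are again a linear basis, and the absolute determinant more than doubles. There are therefore at most $W$ replacements.

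*Sampling steps.* Suppose that $v\ge v_N$, and let $x^*$ attain $v_N$. Every grid interval splits into at most $2K$ dyadic intervals. By isotonicity, $x^*$ satisfies (1) on a subdivision $P$ into at most $(2K)^mN$ dyadic boxes.

Consider an execution of S4, and use the notation of Lemma 3.2. We have $f(\xi^*)\le0$, and $\Lambda>0$ because $\xi^*\ne0$. Hence one of the $2r$ forms satisfies $\psi(\xi^*)\le-\Lambda$. By (6),

$$
\sum_{Q\in\mathcal D}\mu(Q)\frac{|U\cap Q^+|}{|Q^+|}\ge1. \tag{7}
$$

The $2r$ forms add up to $4rf$, and $f(p_i)=1$ for every $i$. So (5) gives

$$
\sum_{Q\in\mathcal D}\mu(Q)\le4r^2(K+1)^m.
$$

Conditional on the past, the new cell therefore lies in $U$ with probability at least $1/(4r^2(K+1)^m)$.

Each such event removes a box of $P$ from $U$ permanently. Once $U$ is empty, (7) shows that S4 cannot be reached. The expected number of executions of S4 is thus at most

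$$
4r^2(K+1)^m(2K)^mN\le M.
$$

Together with the bound on replacements, this proves almost sure termination. Each cell of $R$ accounts for at most $(2K+1)^m\le(3K)^m$ calls, which gives the last estimate. ∎

A target value is not needed if $N$ is given.

**Corollary 3.4.** *Let $N\ge1$, $0<\epsilon<\Delta$ and $0<\eta\le1/2$ be given, and put $J=\lceil\log_{3/2}(\Delta/\epsilon)\rceil$. There is a method that always returns a feasible point, whose value is at most $v_N+\epsilon$ with probability at least $1-\eta$. It makes*

$$
O\big(n^2(12K^3)^mN\,J\log(J/\eta)\big)
$$

*calls.*

*Proof.* Maintain numbers $\alpha$ and $\beta$, where $\beta$ is the value of a certified point. Initially $\alpha=\min_Xc^\top x$ and $\beta=c^\top x^1$.

While $\beta-\alpha>\epsilon$, run Algorithm 2 with target $v=\alpha+(\beta-\alpha)/3$ and tolerance $(\beta-\alpha)/3$. Abort a run if it would execute S4 more than $2M$ times. Make $\lceil\log_2(J/\eta)\rceil$ independent runs. If one returns a point, use its value as the new $\beta$. Otherwise set $\alpha=v$.

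Each stage multiplies $\beta-\alpha$ by at most $2/3$, so there are at most $J$ stages. If $v\ge v_N$, Markov's inequality shows that each run succeeds with probability at least $1/2$. Thus $\alpha\le v_N$ holds throughout with probability at least $1-\eta$, and on that event the final value is at most $v_N+\epsilon$. ∎

### 3.4. Remarks

**Starting without a strictly feasible restriction.** As in [1], one can first minimize an artificial variable. Replace the constraint with $a(y)^\top x+a_0(y)+z-1\ge0$, and minimize $z\in[0,Z]$. For large $Z$, the restriction on $Y$ is strictly feasible. Suppose that some point satisfies the original restrictions on an $N$-box subdivision with margin $2\epsilon\le1$. Algorithm 2, with target $1-2\epsilon$, then finds a point with margin $\epsilon$ in (2). A small simplex around that point serves as the start.

**Other bounding schemes.** The feasibility and complexity arguments for Algorithm 2 use three properties of $H(Q)$: it is a polyhedral cone, its elements satisfy the homogenized constraints on $Q$, and it grows when $Q$ shrinks. They therefore apply to any other linear restriction with these properties.

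**Index sets of high dimension.** The bound in Theorem 3.3 is exponential in $m$. If only calls are counted, the dependence on $m$ can be reduced.

**Theorem 3.5.** *Given $N$, a randomized method finds a certified point of value at most $v_N$, with probability at least $1/2$, using at most $K^2(2nmN)^{O(\sqrt m)}$ calls. The constant in the exponent is absolute.*

The proof is in the appendix. That method performs an exhaustive computation between calls, and we make no claim about its running time.

## 4. Worst-case problems

Each problem below assigns a linear inequality to every cell. Such a table is realized by $C^\infty$ coefficient functions. Take each $a_i$ equal to a large constant near the cell boundaries, and let it descend to its tabulated value at each cell center. We let $A_i(Q)$ be the exact minimum of $a_i$ on $Q$, which is the least table entry over the cells of $Q$. Thus the lower bounds do not rely on overestimation by interval arithmetic. Brackets $[\,\cdot\,]$ around a statement denote its truth value.

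**Problem 1.** Let $m=1$, $n\ge2$ and $X=[0,1]^n$, and minimize $s(x)=\sum_ix_i$. The subdivision $T_0$ has $n$ intervals. Each is the root of a complete $b$-ary hierarchy of the same depth $d\ge1$, whose leaves serve as cells. In the $j$th interval, the cells alternately carry the inequalities

$$
x_j+s(x)\ge0\qquad\text{and}\qquad x_j+2s(x)-1\ge0.
$$

In all intervals but one, a single *bad* cell instead carries

$$
x_j+s(x)-1\ge0. \tag{8}
$$

**Theorem 4.1.** *Splitting one suitable interval of $T_0$ completely gives a value at most $(n-1)/n$. For every deterministic method that makes calls within the hierarchy, there is a placement of the bad cells that forces it to call all $nb^d$ cells before it certifies a value below $n/(n+1)$. In particular, a method that proceeds by splitting needs $n$ times as many splits as the best subdivision.*

*Proof.* On any subinterval of the $j$th interval with at least two cells, the restriction is (8), wherever the bad cell lies. If interval $j$ has no bad cell, split it completely. The point with $x_j=0$ and $x_i=1/n$ for $i\ne j$ satisfies all the resulting restrictions.

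An adversary declares the last cell called in each interval to be bad, except in the interval that is completed last. Until all cells have been called, every interval has a bad or uncalled cell. A certified point then satisfies (8) for every $j$. Summing these inequalities gives $s(x)\ge n/(n+1)$. ∎

**Problem 2.** Fix $m\ge2$. Put $\theta=1/(8m^2)$ and $q=16m^2$, and let $G=2^k$ with $k\ge1$. Constants in this problem depend only on $m$.

There are $J=O(k)$ maps $\pi_t:\{1,\dots,G\}\to\{1,\dots,q\}$ such that any two distinct arguments collide under at most $\theta J$ of them. Indeed, a random map gives a collision with probability $\theta/2$, so Hoeffding's inequality and a union bound apply. Applied coordinatewise, $\pi_t$ maps $\{1,\dots,G\}^m$ into $\Sigma=\{1,\dots,q\}^m$.

For $u\in\{1,\dots,G\}^m$, define $x^u_{t,\sigma}=[\pi_t(u)=\sigma]$ for $1\le t\le J$ and $\sigma\in\Sigma$. We minimize $z$ over

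$$
X=\{(x,x',z):\ x\in\operatorname{conv}\{x^u\},\ x'=x,\ 0\le z\le2J+1\}.
$$

Cut $Y$ into $B^m$ cubic blocks of $G^m$ cells each, where $B$ is the least power of two with $B^m\ge1+Jm^{|\Sigma|}$. Index the cells of each block by $u\in\{1,\dots,G\}^m$.

One block is the *search block*. It contains a hidden cell $u^*$, and its cell $u$ carries

$$
z+\theta-\frac1J\sum_{t=1}^Jx_{t,\pi_t(u)}+[u=u^*]\ge0. \tag{9}
$$

Label the other blocks by pairs $(t,\chi)$ with $\chi:\Sigma\to\{1,\dots,m\}$, using every pair at least once. Cell $u$ of a block labelled $(t,\chi)$ carries

$$
z+\sum_{\sigma\in\Sigma}(-1)^{u_{\chi(\sigma)}}(x_{t,\sigma}-x'_{t,\sigma})\ge0. \tag{10}
$$

The restriction on $Y$ is strict when $z=2J+1$. Set $N=(B^m+m)G$. Then $n,K=O(\log N)$ and $G=\Omega(N/\log N)$.

**Theorem 4.2.** *Problem 2 has $v_N=0$. Consider any randomized subdivision method that makes fewer than $G^m/2=\Omega((N/\log N)^m)$ calls. For some $u^*$, it returns a value at most $\theta$ with probability less than $1/2$. In contrast, Algorithm 2 with $v=0$ and $\epsilon=\theta$ returns such a value after $O(N\log^{3m+2}N)$ calls in expectation.*

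*Proof.* Take $x=x'=x^{u^*}$ and $z=0$. In a block labelled $(t,\chi)$, only the term $\sigma=\pi_t(u^*)$ contributes to (10). Cut that block into $G$ slabs on which $u_{\chi(\sigma)}$ is constant. The restriction on each slab holds with equality.

Cut the search block into the cell $u^*$ and the boxes

$$
\{u:\ u_1=u_1^*,\dots,u_{j-1}=u_{j-1}^*,\ u_j=w\},\qquad 1\le j\le m,\quad w\ne u_j^*.
$$

On such a box, the coefficient of $x_{t,\pi_t(u^*)}$ is negative only if $\pi_t(w)=\pi_t(u_j^*)$. This happens for at most $\theta J$ values of $t$, so the restriction holds. It also holds on the cell $u^*$. We have used at most $N$ boxes, and hence $v_N=0$.

For the lower bound, define the *reference problem* by deleting $[u=u^*]$ from (9). Its bounds agree with the actual bounds on every box except the cell $u^*$ itself. We show that a subdivision method needs $G^m$ calls to reach $z\le\theta$ on the reference problem.

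By isotonicity, the returned point satisfies the inequality of every cell. Thus

$$
\frac1J\sum_tx_{t,\pi_t(u)}\le2\theta\quad\text{for all }u.
$$

Write $x=\sum_u\omega_ux^u$ as a convex combination, and average these inequalities with the weights $\omega_u$. This gives

$$
\frac1J\sum_t\sum_\sigma x_{t,\sigma}^2\le2\theta=\frac1{4m^2}.
$$

For some $t$, therefore, every $x_{t,\sigma}$ is at most $1/(2m)$.

For this $t$, the numbers $x_{t,\sigma}$ sum to one. Greedily form $m-1$ classes with weights in $[1/(2m),1/m)$, and put the remaining symbols in a last class. We obtain a map $\chi$ whose $m$ classes all have weight at least $1/(2m)$.

Suppose that a box contains two cells of a block labelled $(t,\chi)$. Then it contains two such cells that are adjacent in some direction $j$. By isotonicity, the left side of its restriction is at most

$$
z-2\sum_{\chi(\sigma)=j}x_{t,\sigma}\le\theta-\frac1m<0.
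$$

Covering this block consequently requires $G^m$ different boxes.

Now fix the random bits of a method that makes fewer than $G^m/2$ calls. It fails on the reference problem. It also fails on the actual problem unless $u^*$ is among the cells that it calls in the reference run. For uniformly random $u^*$, this has probability less than $1/2$. Averaging over the random bits proves the lower bound. The final claim follows from Theorem 3.3. ∎

The exponent $m$ in this theorem is sharp for subdivision methods. After Algorithm 2 stops, extend all facets of the called boxes to form a product subdivision. It has at most $(2|\mathcal D|)^m$ boxes, and by (2) and isotonicity the returned point satisfies the restriction on each of them.

**Problem 3.** Let $K=1$, so that cells are vectors $u\in\{0,1\}^m$ and boxes are subcubes. Let $m\ge16$ and $t=\lfloor\sqrt m/4\rfloor$. We minimize $z$ over

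$$
X=\Big\{(x,z):\ x\in[0,1]^m,\ \sum_ix_i=t,\ 0\le z\le2\Big\}.
$$

A set $I$ of $t$ coordinates is hidden. Writing $|u|=\sum_i u_i$, cell $u$ carries

$$
z+\sum_iu_ix_i-\big[\,|u|\ge m/2\ \text{ and }\ u_i=1\text{ for some }i\in I\,\big]\ge0.
$$

The restriction on $Y$ is strict when $z=2$.

**Theorem 4.3.** *Problem 3 has $n=m+1$ and $v_{t+1}=0$. For every randomized method that makes fewer than $2^{t-1}$ calls, there is a set $I$ for which it certifies a value at most $1/2$ with probability less than $1/2$.*

*Proof.* Take $x=\mathbf 1_I$ and $z=0$. Subdivide according to the first coordinate in $I$ at which $u$ equals one, with one more box for the case that there is none. All $t+1$ restrictions hold.

Let the reference problem have constant term $-[\,|u|\ge m/2\,]$. In both problems, the minimum of the constant term on a subcube is attained at its top vertex $\bar u$. The two answers differ only if $|\bar u|\ge m/2$ and $\bar u$ vanishes on $I$. For a fixed subcube and a uniformly random $I$, this has probability at most $2^{-t}$.

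Suppose that a point with $z\le1/2$ is certified for the reference problem. Draw the coordinates of $u$ independently, each equal to one with probability $1/(8t)$. The mean of $\sum_iu_ix_i$ is $1/8$, so this sum is below $1/2$ with probability at least $3/4$.

By (2), every such $u$ lies in a called subcube with $A_0=0$. That subcube fixes more than $m/2$ coordinates to zero, so its probability is at most $e^{-m/(16t)}\le e^{-t}$. At least $\tfrac34e^t>2^{t-1}$ calls are therefore needed on the reference problem.

A method with fewer than $2^{t-1}$ calls can thus succeed only if one of its answers differs from the reference run. For fixed random bits, the union bound shows that this has probability less than $1/2$ over $I$. Averaging over the random bits completes the proof. ∎

## 5. Conclusion

Active refinement is optimal among deterministic methods when the splitting pattern is prescribed. When the boxes are free, no branching rule makes a subdivision method competitive with the best subdivision: the worst-case cost has exponent $m$ in $N$. Superposing restrictions from overlapping boxes lowers this exponent to one, at the price of a factor $O(n^2(12K^3)^m)$, and all iterates remain feasible.

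Our estimates concern calls and the number and dimensions of linear programs. We have not analyzed bit complexity or carried out numerical experiments. We do not know the best power of $K$ in Theorem 3.3, or whether the bound of Theorem 3.5 can also be achieved in running time.

## 6. Appendices

### Proof of Lemma 2.1

After the inactive inequalities are dropped, $\hat x$ is still a local minimizer, and hence a global one. The remaining half-spaces and the convex set $\{x\in X:c^\top x<c^\top\hat x\}$ therefore have empty intersection. By Helly's theorem, some $n+1$ or fewer of these sets already have empty intersection. The half-spaces all contain $\hat x$, so the convex set must be one of those chosen. The other chosen sets form a basis. ∎

### Proof of Lemma 2.3

(a) Suppose that $\langle\mathbf 1_Q,h_{Q'}\rangle\ne0$. In each coordinate, either the side of $Q'$ is $[0,1]$, or its parent properly contains the side of $Q$. In both cases the side of $(Q')^+$ contains the side of $Q^+$. Thus $Q\in\mathcal D$ implies $Q'\in\mathcal D$, and the Haar expansion of $\mathbf 1_Q$ lies in $V$.

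(b) In the orthogonal expansion of $\mathbf 1_U$, the coefficient of $h_Q$ is $\langle\mathbf 1_U,h_Q\rangle/|Q^+|$. Its absolute value is at most $|U\cap Q^+|/|Q^+|$. Each Haar function in $V$ is a sum, with signs $\pm1$, of the indicators of the boxes that share it. These boxes belong to $\mathcal D$, and each box occurs for exactly one Haar function. Substituting these sums gives the claim.

(c) For boxes $Q$ of a given shape, the boxes $Q^+$ also have a common shape. Fix a sequence of coordinate bisections that leads from $Y$ to the latter shape. At each stage, bisect only the boxes that contain a cell of $R$. Every box produced is one half of a dyadic box containing a cell of $R$, so it belongs to $\mathcal D$.

Finally, tile each resulting box that contains a cell of $R$ by boxes of the given shape. These tiles are exactly the members of $\mathcal D$ of that shape. ∎

### Proof of Theorem 3.5

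Put $s=\lceil2\sqrt m\rceil$. For a list $R$ of cells, define a family $\mathcal L(R)$ as follows. Take the bounding box of at most $s$ cells of $R$. Then push at most $s$ of its $2m$ facets outward, each to the corresponding facet of some cell of $R$. For a list of length $\ell$,

$$
|\mathcal L(R)|\le\ell^s(2m\ell+1)^s.
$$

If all cells of $R$ lie in a box $L$, so do all members of $\mathcal L(R)$.

*Step 1: compression.* Every list of $\ell$ cells has a sublist $R_0$ of length at most $2m+s(1+\log_2\ell)$ such that $\mathcal L(R_0)$ covers the whole list.

To see this, first put into $R_0$ an extreme cell in each of the $2m$ directions. From the cells not yet covered, draw $s+1$ uniformly and independently. By symmetry, the last lies beyond a given facet of the bounding box of the first $s$ with probability at most $1/(s+1)$. The expected number of such facets is at most $2m/(s+1)<s/2$.

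By Markov's inequality, some choice of $s$ cells leaves at least half of the uncovered cells beyond at most $s$ facets. Add these $s$ cells to $R_0$. Pushing the relevant facets to the extreme cells covers that half. At most $1+\log_2\ell$ repetitions cover the list.

*Step 2: sampling.* Let $P$ and $x^*$ attain $v_N$. Say that a list $R$ *resolves* a cell if that cell lies in a member of $\mathcal L(R)$ contained in a box of $P$.

Draw $\ell+1$ cells independently from any distribution, and apply Step 1 within each box of $P$. Apart from at most

$$
N\big(2m+s(1+\log_2(\ell+1))\big)
$$

of them, every cell is resolved by the other $\ell$. Take $\ell=C_0(nmN)^2$ with a sufficiently large absolute integer $C_0$. By symmetry, the first $\ell$ cells fail to resolve the last with probability at most $1/(2n)$.

*Step 3: the method.* Begin with a call on $Y$. The *value* of an $n$-tuple of cells is the minimum of $c^\top x$ over $X$ subject to the current inequalities (2) for those cells. By Lemma 2.1, the best certified value is the largest value of a tuple. There are $2^D$ tuples, where $D=nmK$, and their values never increase.

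At the start of each round, sort the tuples by value. For each $j=0,\dots,D$, consider a uniformly random entry of a uniformly random tuple among the $2^j$ of largest value. Draw a list $R$ of $\ell$ independent cells from this distribution, and make calls on all of $\mathcal L(R)$.

Call a tuple *bad* if its value exceeds $v_N$. If all entries of a tuple are resolved, then $x^*$ satisfies its inequalities by isotonicity, and the tuple is not bad.

Suppose that there are $b\ge1$ bad tuples, and choose $j$ with $2^j\le b<2^{j+1}$. The $2^j$ tuples of largest value are all bad. By Step 2 and a union bound over the $n$ entries, at least half of them cease to be bad in expectation. Thus each round multiplies the expected number of bad tuples by at most $3/4$.

After $3(D+1)$ rounds, that expectation is at most $1/2$. With probability at least $1/2$, no bad tuple remains, and the best certified point has value at most $v_N$. The number of calls is at most

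$$
1+3(D+1)^2\ell^s(2m\ell+1)^s=K^2(2nmN)^{O(\sqrt m)}.\qquad∎
$$
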